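\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of Constructive Bounds\\ for the Topology of Neural Network Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expressivity of a neural network can be measured by the Betti numbers of its image. Beshkov proved that a ReLU network with architecture $(d,\sum_k\beta_kW_k,\sum_k\beta_k(k+1))$, where $W_k=\min(2k(k+1),3k+2)$, can have an image homotopy equivalent to a wedge of spheres with any given Betti numbers $\beta_1,\dots,\beta_d$. That proof rests on four contractibility lemmas and the nerve theorem. We replace it by a computation of a few lines, which shows that a smaller network, proposed as a conjecture in the same paper, maps $\R^d$ exactly onto the boundary of the standard $(d+1)$-simplex. The theorem follows with $k+1$ in place of $W_k$ and with a homeomorphism in place of the homotopy equivalence. We also show that $d+1$ hidden neurons are necessary for the $d$-sphere, which completes the proof of the conjecture. Finally, we give a short proof of the sphere theorem for Beshkov's original network.
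\end{abstract}

\section{Introduction}

The architecture of a neural network limits the shapes it can produce, and topology gives a way to measure these limits. For classifiers, the shape of interest is a decision region. \citet{bianchini} bound its Betti numbers in terms of the architecture, \citet{grigsby} restrict its bounded components for narrow networks, and \citet{ergen} give upper and lower bounds for deep ReLU networks. In a related direction, \citet{lee} approximate indicator functions with widths controlled by the topology of the data. Their building block uses one hidden neuron per facet of a polytope to obtain a function that is constant on the polytope and vanishes away from it. The network studied below uses its hidden layer in a similar way.

For networks with vector outputs, the natural shape is the image $\Phi(X)$ of the input set. Its topology has been examined experimentally by \citet{naitzat}, through quotient spaces by \citet{beshkov25}, and through low-dimensional invariants by \citet{ren}. \citet{beshkov26} calls the Betti numbers of the image the \textit{representational topological expressivity} of the network and asks how large a network must be to realize given values. The main result of that work (Theorem 2.10 there) is that
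\begin{equation}\label{eq:original}
\Big(d,\ \sum_{k=1}^d\beta_kW_k,\ \sum_{k=1}^d\beta_k(k+1)\Big),\qquad W_k=\min(2k(k+1),3k+2),
\end{equation}
is the architecture of a network whose image is homotopy equivalent to a wedge with $\beta_k$ spheres of each dimension $k$.

To our knowledge, the original proof is the only one so far. Nearly all of its difficulty lies in producing one sphere. The image of $d+1$ hat functions is covered by $d+2$ closed sets, their intersections are shown to be contractible using case analysis, a flow and several homotopies, and the nerve theorem is applied. The same paper writes down a network with only $d+1$ hidden neurons and conjectures that it expresses $S^d$ and is optimal (Conjecture 2.16 there). The evidence offered is a persistent homology computation for $d=2,3$.

\subsection{Our contributions}

We observe that the image of the conjectured network can be found exactly. It is the boundary of a simplex: one inequality gives one inclusion, and one formula for a preimage gives the other. Sections~\ref{sec:sphere} and~\ref{sec:wedge} contain the resulting proof of a stronger form of \eqref{eq:original} in its entirety. It uses no cover, nerve or homotopy.

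The network itself is taken from \citet{beshkov26}, who credits it to the language model Claude. The ideas of translating along the first axis to form wedges and of stacking to form products are also from that paper. What is new is the determination of the image.

We add two results that the main proof does not need. Section~\ref{sec:lower} proves the optimality part of the conjecture. Section~\ref{sec:hat} applies our approach to the original hat functions and recovers the theorem on their image, including its good cover.

\section{Results}

We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, and we apply these operations and inequalities to vectors coordinatewise. A network with \textit{architecture} $(d,w,n)$ is a map
\[
\Phi:\R^d\to\R^n,\qquad \Phi(x)=\big(B(Ax+b)^++c\big)^+,\qquad A\in\R^{w\times d},\quad B\in\R^{n\times w}.
\]
As in \citet{beshkov26}, the output layer has a ReLU activation. Homeomorphism is written $\cong$ and homotopy equivalence $\simeq$. Throughout, $d\ge1$.

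Coordinates in $\R^{d+1}$ are numbered $0,\dots,d$, and for $y\ge0$ we put $|y|=\sum_iy_i$. The simplex $\Delta^{d+1}=\{y\ge0:|y|\le1\}$ has boundary
\[
\partial\Delta^{d+1}=\{y\in\Delta^{d+1}:\ |y|=1\ \text{ or }\ y_j=0\text{ for some }j\},
\]
which is homeomorphic to $S^d$ by radial projection from an interior point.

\subsection{Expressing a sphere as the boundary of a simplex}\label{sec:sphere}

\begin{definition}\label{def:net}
For $x\in\R^d$ put $x_0=1-x_1-\dots-x_d$, so that $(x_0,\dots,x_d)$ ranges over all real vectors with sum $1$. Let
\[
s=\sum_{i=0}^dx_i^+-1=\sum_{i=0}^dx_i^-\ \ge0 .
\]
The \textit{simplex network} $P_d:\R^d\to\R^{d+1}$ has the coordinates
\[
p_i(x)=(x_i^+-2s)^+,\qquad i=0,\dots,d.
\]
\end{definition}

Its hidden neurons are $x_0^+,\dots,x_d^+$, and $s$ is an affine function of them. The architecture is therefore $(d,d+1,d+1)$. This is the network of Beshkov's conjecture, with the index $d+1$ renamed $0$.

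\begin{theorem}\label{thm:sphere}
We have $P_d(\R^d)=\partial\Delta^{d+1}$, and $P_d$ vanishes outside $(-1,2)^d$.
\end{theorem}

\begin{proof}
Let $y=P_d(x)$. Since $0\in\partial\Delta^{d+1}$, we may assume $y\neq0$. In passing from the numbers $x_i^+$ to the numbers $y_i$, none increases and at least one drops by the full amount $2s$. Hence
\[
0<|y|\le(1+s)-2s=1-s .
\]
If $s=0$, then $y_i=x_i$ for all $i$ and $|y|=1$. If $s>0$, then some $x_j$ is negative and $y_j=0$. In both cases $y\in\partial\Delta^{d+1}$. The inequality also gives $s<1$, so every $x_i$ lies in $[-s,1+s]\subset(-1,2)$.

Conversely, let $y\in\partial\Delta^{d+1}$. If $|y|=1$, take $x_i=y_i$ for all $i$. Otherwise some $y_j$ is zero, and we take
\[
x_j=-t,\qquad x_i=y_i+2t\quad(i\ne j),\qquad\text{where } t=\frac{1-|y|}{2d-1}>0 .
\]
These numbers sum to $|y|+(2d-1)t=1$. Only $x_j$ is negative, so $s=t$ and $P_d(x)=y$.
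\end{proof}

\subsection{From one sphere to wedge sums}\label{sec:wedge}

Translates of simplex networks can be arranged so that at most one is non-zero at any input. This gives the main theorem.

\begin{theorem}\label{thm:wedge}
Let $\beta_1,\dots,\beta_d$ be non-negative integers and put $n=\sum_{k=1}^d\beta_k(k+1)$. For every $w\ge n$ there are a network $\Phi$ with architecture $(d,w,n)$ and a compact cube $X\subset\R^d$ such that
\[
\Phi(\R^d)=\Phi(X)\cong\bigvee_{k=1}^d\ \bigvee^{\beta_k}S^k .
\]
In particular, the image has reduced Betti numbers $(0,\beta_1,\dots,\beta_d)$. Since $W_k\ge k+1$, this includes the architecture \eqref{eq:original}.
\end{theorem}

\begin{proof}
If all $\beta_k$ vanish, the image and the empty wedge are both a point. Otherwise let $k_1,\dots,k_m$ be a list in which each $k$ occurs $\beta_k$ times, and define
\[
\Phi=(\Phi_1,\dots,\Phi_m),\qquad \Phi_j(x)=P_{k_j}(x_1-3j,\,x_2,\dots,x_{k_j}),\qquad X=[-1,3m+2]^d .
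\]
This network has architecture $(d,n,n)$. Hidden neurons with zero outgoing weights bring the width up to $w$.

By Theorem~\ref{thm:sphere}, the block $\Phi_j$ has image $\partial\Delta^{k_j+1}$ and vanishes unless $3j-1<x_1<3j+2$. These intervals are disjoint, so wherever one block is non-zero all the others vanish. Each non-zero value of $\Phi_j$ is attained in $X$, by setting the unused input coordinates to zero, and $\Phi(0)=0$. Therefore
\[
\Phi(\R^d)=\Phi(X)=\bigcup_{j=1}^m\ \{0\}\times\dots\times\partial\Delta^{k_j+1}\times\dots\times\{0\},
\]
with the sphere in the $j$-th factor. These finitely many compact spheres all contain the origin and are otherwise disjoint, so their union is their wedge sum.
\end{proof}

\begin{remark}\label{rem:share}
The hidden neurons $x_2^+,x_3^+,\dots$ do not depend on $j$ and can be shared between blocks. Each block then needs only two of its own. For $m=\sum_k\beta_k\ge1$ spheres of largest dimension $D$, a hidden width of $2m+D-1$ is thus enough. For example, $S^1\vee S^1\vee S^2\vee S^2$ is expressed with architecture $(2,9,10)$, where \eqref{eq:original} gives $(2,24,10)$.
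\end{remark}

\subsection{Products of spheres}

The product bound \citep[Theorem 2.14]{beshkov26} also follows, in its conjectured stronger form.

\begin{corollary}\label{cor:product}
Let $d_1,\dots,d_N\ge1$ and $d=\sum_jd_j$. Some network with architecture $(d,d+N,d+N)$ has image homeomorphic to $S^{d_1}\times\dots\times S^{d_N}$.
\end{corollary}

\begin{proof}
The map $P_{d_1}\times\dots\times P_{d_N}$ is a network of this size with block diagonal weights. Its image is $\prod_j\partial\Delta^{d_j+1}$.
\end{proof}

By the K\"unneth formula, the Betti numbers of this image are the coefficients of $\prod_j(1+z^{d_j})$. In particular, the $N$-torus, whose Betti numbers sum to $2^N$, is expressed with architecture $(N,2N,2N)$.

\subsection{A matching lower bound}\label{sec:lower}

To show that the simplex network has the least possible hidden width, we use the classical extension theorem of dimension theory \citep[Theorem VI~4]{hw} in the following form: \textit{if $w\le d$ and $F\subseteq\R^w$ is closed, then every continuous map $F\to S^d$ extends continuously to $\R^w$.} We also use the elementary inequality $(a^+-b^+)^2\le(a^+-b^+)(a-b)$, known as firm nonexpansiveness of the ReLU \citep[see][]{combettes}.

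\begin{theorem}\label{thm:lower}
Let $\Phi$ be a network with $w$ hidden neurons, and let $X$ be its whole input space or a compact subset. Then $\Phi(X)$ is homeomorphic to a closed subset of $\R^w$. Consequently, $\Phi(X)\simeq S^d$ implies $w\ge d+1$.
\end{theorem}

\begin{proof}
For two outputs $y=(Bh+c)^+$ and $y'=(Bh'+c)^+$, the inequality above gives
\[
\|y-y'\|_2^2\le\langle y-y',B(h-h')\rangle=\langle B^{\top}(y-y'),h-h'\rangle .
\]
Hence $B^\top:\Phi(X)\to\R^w$ is injective. If $X$ is compact, it is a closed embedding. If $X$ is the whole input space, then $\Phi(X)$ is a finite union of closed convex polyhedra, the images of the linear regions. A linear map that is injective on a convex set is injective on its affine hull. So $B^\top$ is a closed map on each polyhedron, and hence a closed embedding of their union.

If $w\le d$, the extension theorem now shows that every continuous map $\Phi(X)\to S^d$ factors through $\R^w$ and is null-homotopic. Since $S^d$ is not contractible, no such map is a homotopy equivalence.
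\end{proof}

Theorems~\ref{thm:sphere}, \ref{thm:wedge} and~\ref{thm:lower} and Corollary~\ref{cor:product} together prove every part of Conjecture 2.16 of \citet{beshkov26}.

\subsection{The hat function network}\label{sec:hat}

The original route to \eqref{eq:original} passes through a theorem about one particular map \citep[Theorems 2.7 and A.1]{beshkov26}. We have not needed it, but it too can be proved by computing the image. With $e_k$ the standard basis vectors, let
\[
a_0=-\tfrac1{2d}(1,\dots,1),\qquad a_k=\tfrac12e_k\quad(1\le k\le d),\qquad q_i(x)=1-\|x-a_i\|_1 .
\]
The \textit{hat function network} is $\hat P=q^+:\R^d\to\R^{d+1}$. Its image $Y=\hat P(\R^d)$ is also the image of its compact support. Put $R_i=\{y\in Y:y_i=0\}$, and let the \textit{core} $C$ be the image of the closure of $\{x:q_i(x)>0\text{ for all }i\}$.

\begin{theorem}\label{thm:hat}
We have $Y\simeq S^d$. Moreover, $R_0,\dots,R_d,C$ form a good cover of $Y$: the intersection of all $d+2$ sets is empty, and the intersection of any non-empty proper subfamily is contractible.
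\end{theorem}

The proof is in Appendix~\ref{app}. We describe $Y$ by inequalities, and then a single deformation along rays from the origin handles $Y$ and all the intersections at once.

\section{Discussion}

We close by explaining where the simplification comes from and what it leaves open.

\subsection{Images and fibers}

The simplex network is far from injective. For instance, its output depends on the negative coordinates $x_i$ only through their positions and their sum. An argument that treats the image as a quotient of the input space has to control all such identifications. Proving an equality of sets requires only one preimage for each point, and here we can choose one with at most one negative coordinate. The topology is then read off from a familiar set.

\subsection{Other input spaces}

The equality $\Phi(X)=\Phi(\R^d)$ in Theorem~\ref{thm:wedge} persists when $X$ is enlarged, and an affine change of input coordinates can be absorbed into the first layer. The same architectures therefore work for any input set with non-empty interior, whether or not it is compact, connected or contractible.

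\subsection{Optimal widths}

Theorem~\ref{thm:lower} settles the hidden width for a single sphere. For wedges, Remark~\ref{rem:share} shows that the conjectured upper bound $\sum_k\beta_k(k+1)$ is not optimal in general. We do not determine the least width for a given sequence of Betti numbers.

\section*{AI usage disclosure}

This paper and its proofs were produced by Claude, a language model developed by Anthropic. No argument relies on numerical computation.

\appendix

\section{Proofs for the hat function network}\label{app}

This appendix proves Theorem~\ref{thm:hat} and is not used elsewhere. The index $l$ always runs over $1,\dots,d$, and $\one\in\R^{d+1}$ is the all-ones vector. Define
\[
V=\big\{v\in[0,1]^{d+1}:\ d\,v_0\le\#\{l:v_l=0\}\big\}.
\]
Three properties are immediate from the definition.
\begin{enumerate}
\item[(i)] Every $v\in V$ has a zero coordinate.
\item[(ii)] If $v\in V$ and $0\le v'\le v$, then $v'\in V$.
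\item[(iii)] If $v\in[0,1]^{d+1}$ has a zero coordinate and $dv_0\le1$, then $v\in V$.
\end{enumerate}
Call a vector $v$ \textit{saturated} if $dv_0\ge1$ or some $v_l\ge1$. Call a pair $(v,r)\in V\times\R$ \textit{admissible} if $|v|+2r=1$, or if $|v|+2r\le1$ and $v$ is saturated. We first find the image before the final ReLU. The first step, separating $\|x\|_1$ from each $q_i$, follows \citet[Lemma A.2]{beshkov26}.

\begin{lemma}\label{lem:pre}
We have $q(\R^d)=\{v+r\one:(v,r)\text{ admissible}\}$ and $\min_iq_i(x)=\frac12-\|x\|_1$.
\end{lemma}

\begin{proof}
The identity $|t-c|=|t|+c-2\min(t^+,c)$ for $c>0$ gives $q(x)=v+r\one$, where
\[
r=\tfrac12-\|x\|_1,\qquad v_l=\min(2x_l^+,1),\qquad v_0=\sum_l\min(2x_l^-,\tfrac1d).
\]
Only indices with $v_l=0$ contribute to $v_0$, each at most $1/d$, so $v\in V$. By (i), $\min_iq_i(x)=r$. Also $|v|\le2\|x\|_1=1-2r$. This is strict only if one of the minima equals its cap, in which case $v$ is saturated. So $(v,r)$ is admissible.

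Conversely, let $v\in V$. Write $v_0=\sum_{l:v_l=0}u_l$ with $0\le u_l\le1/d$, taking one $u_l$ equal to $1/d$ if $dv_0\ge1$. Put $x_l=v_l/2$ where $v_l>0$, and $x_l=-u_l/2$ elsewhere. This $x$ produces $v$ and $r=(1-|v|)/2$. If $v$ is saturated, some $x_l$ equals $\frac12$ or $-\frac1{2d}$. Moving that coordinate away from zero leaves $v$ unchanged and produces every smaller $r$.
\end{proof}

For $y\ge0$, define
\[
r(y)=\min_iy_i,\qquad v(y)=y-r(y)\one,\qquad L(y)=|v(y)|+2r(y),\qquad G(y)=\max\big(L(y),\,d\,v_0(y)\big),
\]
and let $M=\{y\ge0:\ v(y)\in V,\ L(y)\le1\}$.

\begin{lemma}\label{lem:image}
We have $C=\{y\in M:G(y)\ge1\}$ and $Y=C\cup\{y\in M:r(y)=0\}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pre}, $C$ is the image of the ball $\|x\|_1\le\frac12$, so it consists of the points $y=v+r\one$ with $(v,r)$ admissible and $r\ge0$. By (i), such a point has $v=v(y)$ and $r=r(y)$. When $r\ge0$ and $|v|+2r\le1$, the condition $v_l\ge1$ already forces $|v|+2r=1$. Admissibility therefore says that $y\in M$ and that $L(y)=1$ or $dv_0(y)\ge1$. This is the first claim.

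For the second claim, we show that the points $y=(v+r\one)^+$ with $(v,r)$ admissible and $r\le0$ form the set
\[
K=\{y\in V:|y|\le1\}=\{y\in M:r(y)=0\}.
\]
Such a point satisfies $0\le y\le v$, so $y\in V$ by (ii). If it has at most one positive coordinate, then $|y|\le1$. If it has at least two, then $|y|\le|v|+2r\le1$. Hence $y\in K$.

Conversely, let $y\in K$ and choose $j$ with $y_j=0$. All the pairs
\[
(v,r)=\big(y+t(\one-e_j),\,-t\big),\qquad t\ge0,
\]
satisfy $(v+r\one)^+=y$. Take the least $t$ for which $v$ is saturated or $|v|+2r=1$. It exists because both conditions are closed and $v$ is saturated for large $t$. The inequality $|v|+2r\le1$ holds at $0$, so by continuity it still holds at $t$. If $t=0$, then $v=y\in V$. If $t>0$, continuity gives $dv_0\le1$ and $v_l\le1$ for all $l$, and since $v_j=0$ we get $v\in V$ from (iii). In both cases the pair is admissible.
\end{proof}

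\begin{proof}[Proof of Theorem~\ref{thm:hat}]
By Lemma~\ref{lem:image}, the sets $R_0,\dots,R_d,C$ cover $Y$. The maps $r,v,L,G$ are continuous and positively homogeneous of degree one, and $G>0$ away from the origin. The set $M$ is closed under multiplication by numbers in $[0,1]$ by (ii), and it contains $Q=\{y\ge0:G(y)\le1\}$ by (iii). Consider
\[
H_t(y)=\frac{y}{\max(1,G(y))^{t}},\qquad 0\le t\le1 .
\]
This homotopy fixes $Q$, ends in $Q$ and preserves zero coordinates. By Lemma~\ref{lem:image}, the only points of $Y$ that it moves lie in $C$, and they stay in $C$. It therefore deformation retracts $Y$ onto $Y\cap Q$, and every intersection $E$ of members of the cover onto $E\cap Q$. The same lemma and the inclusion $Q\subseteq M$ give
\[
R_i\cap Q=\{y\in Q:y_i=0\},\qquad C\cap Q=\{y\in Q:G(y)=1\}.
\]
The ratio $G(y)/|y|$ lies between two positive constants. Hence $y\mapsto yG(y)/|y|$, with $0\mapsto0$, is a homeomorphism $Q\to\Delta^{d+1}$, whose inverse is $y\mapsto y|y|/G(y)$. It carries these $d+2$ sets onto the $d+2$ facets of the simplex. So $Y\simeq\partial\Delta^{d+1}\cong S^d$, and each $E$ is homotopy equivalent to the corresponding intersection of facets. That intersection is empty for the full family and is a non-empty face, hence contractible, otherwise.
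\end{proof}

\end{document}
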